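\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ncond}{\mathrm{norm\,cond}}
\newcommand{\ccond}{\mathrm{coeff\,cond}}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}

\title{The conditioning of strong $\ell$-ifications of arbitrary degree:\\
dimension-free bounds for regular matrix polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $P(\lambda)$ be a regular $n\times n$ matrix polynomial of degree $d$, and let $\ell\geq2$ divide $nd$.
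It is known that $P(\lambda)$ has a strong $\ell$-ification exactly when no eigenvalue has geometric multiplicity larger than $nd/\ell$.
We prove a quantitative form of this theorem whose constants do not depend on $n$.
Let $\Delta>0$ be the distance from $P(\lambda)$ to the polynomials that violate the multiplicity condition, with $\Delta=1$ if $\ell\leq d$.
For monic $P(\lambda)$, the least condition number of a similarity between the companion matrices of $P(\lambda)$ and of a monic strong $\ell$-ification lies between constant multiples of $\Delta^{-1}$ and $\Delta^{-(\ell-1)}$.
The constants depend only on $d$, $\ell$ and a bound on the coefficients.
A regular polynomial scaled to have norm one has a strong $\ell$-ification that changes pseudospectra, normwise eigenvalue condition numbers and small backward errors by a factor $O(\Delta^{-(\ell-1)})$.
Here the constant depends only on $d$, $\ell$ and a lower bound on a measure of regularity of $P(\lambda)$.
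Examples with $d=1$ show that the exponents cannot be improved in general.
The main step is a dimension-free estimate for the best conditioned square block Krylov matrix of an arbitrary, possibly defective, matrix.
\end{abstract}

\section{Introduction}

A polynomial eigenvalue problem can be rewritten with a different degree, at the price of a change in size.
This paper determines, up to explicit powers, how much conditioning must be lost in that exchange.

Consider an $n\times n$ matrix polynomial
\begin{equation}\label{eq:P}
P(\lambda)=\sum_{i=0}^dA_i\lambda^i,\qquad A_0,\dots,A_d\in\C^{n\times n},\quad d\geq1.
\end{equation}
The number $d$ is its \emph{grade}, and also its degree if $A_d\neq0$.
The polynomial is \emph{regular} if $\det P(\lambda)\not\equiv0$, and \emph{monic} if $A_d=I_n$.
A \emph{strong $\ell$-ification} of a regular $P(\lambda)$ is a regular matrix polynomial $\cL(\lambda)=\sum_{i=0}^\ell\cL_i\lambda^i$ of grade $\ell$ with the same finite and infinite elementary divisors \cite{DDM}.
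Counting eigenvalues shows that its size $m\times m$ satisfies
\[
m\ell=nd.
\]
If this equation has an integer solution $m$, then a strong $\ell$-ification exists if and only if every finite or infinite eigenvalue of $P(\lambda)$ has geometric multiplicity at most $m$.
The monic case is due to Gohberg, Lancaster and Rodman \cite[Section 1.3]{GLR}, and the general case is contained in \cite{DDM,DDV15}.
The range of $\ell$ runs from linearizations ($\ell=1$) to the characteristic polynomial ($\ell=nd$).

The existence theorem says nothing about sensitivity.
If $\lambda_0$ is a simple, finite, nonzero eigenvalue with right and left eigenvectors $x$ and $y$, its normwise condition number is \cite{Tisseur}
\[
\ncond_P(\lambda_0)=\frac{\|[A_0\ \cdots\ A_d]\|\,\big(\sum_{i=0}^d|\lambda_0|^i\big)\,\|x\|\,\|y\|}{|\lambda_0|\,|y^*P'(\lambda_0)x|}.
\]
Replacing the first two factors of the numerator by $\sum_i|\lambda_0|^i\|A_i\|$ gives the coefficientwise condition number $\ccond_P(\lambda_0)\leq\ncond_P(\lambda_0)$.
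P\'erez \cite{Perez} proved that, if $\ell$ divides $d$ and $\max_i\|A_i\|=1$, the ratio $\ccond_\cL/\ncond_P$ is bounded in terms of $d$ for all block Kronecker companion forms.
Further constructions that lower the degree appear in \cite{BR,DDV16,DPV}, and a related perturbation analysis in \cite{VD}.
At the other end of the range, passing to the characteristic polynomial can destroy the conditioning of the eigenvalues \cite{Wilkinson}.

Our goal is a single result that covers the whole range.
Write $s_j(M)$ for the $j$th \emph{smallest} singular value of a square matrix $M$, let $\Lambda_d(z)=[z^d\ \cdots\ z\ 1]^T$, and set
\[
\eta_j(P,z)=\frac{s_j(P(z))}{\|\Lambda_d(z)\|}.
\]
By the Eckart--Young theorem, $\eta_j(P,z)$ is the norm of the smallest perturbation of $[A_0\ \cdots\ A_d]$ that gives $P(z)$ a kernel of dimension at least $j$.
In particular, the sublevel sets of $\eta_1(P,\cdot)$ are the pseudospectra of $P(\lambda)$.
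Define
\begin{equation}\label{eq:Delta}
\Delta=\Delta_m(P)=\begin{cases}\inf_{z\in\C}\eta_{m+1}(P,z)&\text{if }m<n,\\ 1&\text{if }m\geq n,\end{cases}
\qquad\qquad \reg(P)=\sup_{z\in\C}\eta_1(P,z).
\end{equation}
For $m<n$, the number $\Delta$ is the distance to the polynomials that have a kernel of dimension larger than $m$ at some point of $\C\cup\{\infty\}$.
The number $\reg(P)$ is positive exactly when $P(\lambda)$ is regular, and it is at least $\max\{s_1(A_0),s_1(A_d)\}$.

Suppose first that $P(\lambda)$ is monic, with block companion matrix $C_P$.
A monic $\cL(\lambda)$ is a strong $\ell$-ification of $P(\lambda)$ if and only if $S^{-1}C_PS=C_\cL$ for some $S$.
This matrix carries eigenvectors, invariant subspaces and perturbations from one problem to the other.
Let $\cond_\ell(P)$ be the infimum of $\|S\|\,\|S^{-1}\|$ over all such $\cL(\lambda)$ and $S$.
For $\ell\geq2$ and $\Delta>0$ we prove that
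\begin{equation}\label{eq:main1}
\frac1{2\ell\Delta}\leq\cond_\ell(P)\leq\left(\frac{d\beta^3\ell^{\gamma}}{\Delta}\right)^{\ell-1},\qquad \beta=\max\{1,\|C_P\|\},
\end{equation}
where $\gamma$ is an absolute constant.
Next, let $P(\lambda)$ be any regular polynomial with $\max_i\|A_i\|=1$ and $\Delta>0$.
We show that it has a strong $\ell$-ification with
\begin{equation}\label{eq:main2}
\frac{\Delta^{\ell-1}}{\Gamma}\leq\frac{\ncond_\cL(\lambda_0)}{\ncond_P(\lambda_0)}\leq\frac{\Gamma}{\Delta^{\ell-1}}
\end{equation}
for all simple, finite, nonzero eigenvalues, where $\Gamma$ depends only on $d$, $\ell$ and a lower bound on $\reg(P)$.
The same factor controls pseudospectra and backward errors.
The precise statements are Theorems \ref{thm:main1} and \ref{thm:main2}.

Neither bound involves the size $n$.
Thus, for fixed degrees and monic polynomials with bounded coefficients, \emph{a well-conditioned strong $\ell$-ification exists if and only if the polynomial is far from those that have no strong $\ell$-ification}.
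For $\ell=2$ the two sides of \eqref{eq:main1} have the same order, which gives a condition number theorem in the sense of Demmel \cite{Demmel}.
Our results are existence theorems, and we do not give an efficient algorithm.
When $\ell$ divides $d$, the explicit bounds of \cite{Perez} are smaller than ours and do not involve $\reg(P)$.

Both results come from a theorem on block Krylov matrices.
For $A\in\C^{N\times N}$ with $N=m\ell$, and $X\in\C^{N\times m}$, put
\begin{equation}\label{eq:K}
K(X)=\begin{bmatrix}X&AX&\cdots&A^{\ell-1}X\end{bmatrix},\qquad \delta=\delta(A)=\min_{z\in\C}s_{m+1}(zI-A).
\end{equation}
Theorem \ref{thm:krylov} states that, for $\|A\|\leq1$ and $\ell\geq2$,
\begin{equation}\label{eq:main3}
(\delta/\ell^\gamma)^{\ell-1}\leq\max_{\|X\|\leq1}s_1(K(X))\leq\ell^{3/2}\delta .
\end{equation}
The closest earlier work concerns real symmetric $A$ and random $X$.
Lower bounds on $s_1(K(X))$ in terms of eigenvalue gaps were proved by Peng and Vempala \cite{PV}, Nie \cite{Nie}, and Chen, Epperly, Meyer, Musco and Rao \cite{CEMMR}.
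The role of the $m$th order gap, of which $\delta$ is a nonnormal analogue, is studied in \cite{Shao,Sharp}.
Bounds for Gaussian $X$ must deteriorate with the dimension (Section \ref{sec:gauss}).
We instead choose $X$ by maximizing a regularized determinant, in the spirit of maximal volume pivoting \cite{GT,GE}.

Section \ref{sec:companion} relates $\ell$-ifications to block Krylov matrices, and Section \ref{sec:roots} collects facts on roots of polynomials.
Section \ref{sec:null} contains the central estimate.
We deduce \eqref{eq:main3} in Section \ref{sec:krylov}, and \eqref{eq:main1}--\eqref{eq:main2} in Section \ref{sec:main}.
Section \ref{sec:examples} shows that the exponents are attained for $d=1$.

All norms are Euclidean or spectral.
The norm of a scalar polynomial is that of its coefficient vector.
The letter $\gamma$ denotes positive absolute constants, which may differ between statements.
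We identify a vector $c\in\C^{m\ell}$ with blocks $c_0,\dots,c_{\ell-1}\in\C^m$ with the vector polynomial $c(\lambda)=\sum_jc_j\lambda^j$.
For $e\in\C^m$, the product $e^Tc$ is then a scalar polynomial, and
\begin{equation}\label{eq:rankone}
K(xe^T)\,c=(e^Tc)(A)\,x\qquad\text{for all }x\in\C^N.
\end{equation}

\section{Monic $\ell$-ifications and block Krylov matrices}\label{sec:companion}

The companion matrix of a monic $Q(\lambda)=\lambda^dI+\sum_{i<d}Q_i\lambda^i$ is
\[
C_Q=\begin{bmatrix}0&&&-Q_0\\ I&\ddots&&-Q_1\\ &\ddots&0&\vdots\\ &&I&-Q_{d-1}\end{bmatrix}.
\]
The pencil $\lambda I-C_Q$ has the same elementary divisors as $Q(\lambda)$.
If the matrix $K(X)$ in \eqref{eq:K} is nonsingular, then $K(X)^{-1}AK(X)$ is the companion matrix of a monic $m\times m$ polynomial of degree $\ell$, which we call $\cL_X(\lambda)$.
Conversely, $S^{-1}AS=C_\cL$ forces $S=K(X)$, where $X$ is the first block column of $S$.
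So the existence theorem of \cite[Section 1.3]{GLR} says that
\begin{equation}\label{eq:exist}
\det K(X)\not\equiv0\quad\text{if and only if}\quad\delta(A)>0 .
\end{equation}

\subsection{Singular values of shifted companion matrices}

The first lemma lets us pass between $\Delta$ and $\delta$.

\begin{lemma}\label{lem:sing}
Let $Q(\lambda)$ be a monic $n\times n$ polynomial of degree $d$, let $\beta=\max\{1,\|C_Q\|\}$, let $z\in\C$, and put $\omega=\max\{1,|z|\}$.
\begin{itemize}
\item[\rm(a)] If $j\leq n$ and $\tilde s=s_j(Q(z))/\|\Lambda_{d-1}(z)\|$, then $\tilde s/(6d\beta)\leq s_j(zI-C_Q)\leq\tilde s$.
\item[\rm(b)] If $n<j\leq nd$, then $s_j(zI-C_Q)\geq\omega/d$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\mathcal Y$ be the $n$-dimensional space of rows $[y_0\ zy_0\ \cdots\ z^{d-1}y_0]$.
Multiplying such a row by $zI-C_Q$ gives $[0\ \cdots\ 0\ y_0Q(z)]$.
This proves the upper bound in (a), and also $\tilde s\leq\|zI-C_Q\|\leq2\beta\omega$.

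The first $d-1$ block columns of $zI-C_Q$ have left kernel $\mathcal Y$.
Delete their first block row if $|z|\leq1$, and their last block row otherwise.
The square bidiagonal matrix that remains has an inverse of norm at most $d/\omega$.
Hence, splitting any row as $y=y'+y''$ with $y'\in\mathcal Y$ and $y''\perp\mathcal Y$, we have $\|y(zI-C_Q)\|\geq\omega\|y''\|/d$.
This proves (b).

Finally, let $j\leq n$ and $s=s_j(zI-C_Q)$.
If $s\geq\omega/(2d)$, then $\tilde s\leq4d\beta s$.
Otherwise, take a $j$-dimensional space of rows with $\|y(zI-C_Q)\|\leq s\|y\|$.
On it, $\|y''\|\leq ds\|y\|/\omega\leq\|y\|/2$.
So $y\mapsto y'$ is injective, and $\|y'(zI-C_Q)\|\leq(1+2d\beta)s\|y\|\leq6d\beta s\|y'\|$.
Thus $\tilde s\leq6d\beta s$.
\end{proof}

\subsection{The coefficients of the $\ell$-ification}

The coefficients of $\cL_X(\lambda)$ can be moderate even when $K(X)$ is ill conditioned.
A block form of Newton's identities shows that they are controlled by the logarithmic derivative of $\det K(X)$.

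\begin{lemma}\label{lem:newton}
Let $\|A\|\leq1$ and $\|X\|\leq1$, and let $K(X)$ be nonsingular.
Suppose that $B\geq1$ and $|\tr(K(X)^{-1}K(E))|\leq B\|E\|$ for every $E$ of rank one.
Then the coefficients of $\cL(\lambda)=\cL_X(\lambda)$ satisfy $\|\cL_{\ell-j}\|\leq B^j$ for $0\leq j\leq\ell$.
\end{lemma}

\begin{proof}
Let $T_i$ be the sum of the $\ell$ diagonal blocks of $C_\cL^i$.
For $E=A^iXfg^T$ we have $K(X)^{-1}K(E)=C_\cL^i(I_\ell\otimes fg^T)$, whose trace is $g^TT_if$.
Hence $\|T_i\|\leq B$.

On vector polynomials, $C_\cL c=\lambda c(\lambda)-\cL(\lambda)c_{\ell-1}$.
Direct substitution gives
\[
(zI-C_\cL)^{-1}(\lambda^if)=\frac{\lambda^i-z^i}{z-\lambda}f+\frac{\cL(z)-\cL(\lambda)}{z-\lambda}\,z^i\cL(z)^{-1}f,\qquad 0\leq i<\ell .
\]
The first term has degree less than $i$ in $\lambda$.
Taking the coefficient of $\lambda^i$ and summing over $i$, we get $\sum_{i\geq0}T_iz^{-i-1}=\cL'(z)\cL(z)^{-1}$ for large $z$.
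Since $T_0=\ell I$, comparison of coefficients gives $-j\cL_{\ell-j}=\sum_{i=1}^jT_i\cL_{\ell-j+i}$.
The bound follows by induction on $j$.
\end{proof}

\section{Roots of polynomials that depend on parameters}\label{sec:roots}

We need estimates for roots that do not depend on the number of parameters.
They rest on three classical theorems.
\begin{itemize}
\item \emph{Bloch's theorem} \cite{Ahlfors}. If $f$ is holomorphic on $|s|<r$, then its image contains an open disc of radius $r|f'(0)|/3$.
\item \emph{Bernstein's growth inequalities} \cite{RS}. Let $f$ be a polynomial of degree at most $q$. If $|f|\leq1$ on the unit disc, then $|f(s)|\leq|s|^q$ for $|s|\geq1$. If $|f|\leq1$ on $[-1,1]$, then $|f(\mathrm{i}y)|\leq(y+\sqrt{1+y^2})^q\leq\exp(qy)$ for $y\geq0$.
\item \emph{The Grace--Walsh--Szeg\H{o} theorem} \cite[Section 3.4]{RS}. If $f(z_1,\dots,z_k)$ is symmetric and affine in each variable, and $z_1,\dots,z_k$ lie in a closed disc, then $f(z_1,\dots,z_k)=f(\zeta,\dots,\zeta)$ for some $\zeta$ in that disc.
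\end{itemize}

We start with a weak form of a standard fact on multivalent functions \cite{Hayman}.

\begin{lemma}\label{lem:valent}
Let $g$ be holomorphic and zero-free on $|s|<r$.
Assume that $g$ is constant or takes no value more than $q\geq1$ times.
Then $|g'(0)/g(0)|\leq10q/r$, and $|g(s)-g(0)|\leq|g(0)|/2$ for $|s|\leq r/(50q)$.
\end{lemma}

\begin{proof}
The image of $\log g$ contains no disc of radius larger than $\pi q$, because such a disc contains $q+1$ points that are congruent modulo $2\pi\mathrm{i}$.
Bloch's theorem gives the first bound.
Applied at other centers, it gives $|g'/g|\leq20q/r$ on $|s|\leq r/2$.
The second bound follows, since $\exp(2/5)<3/2$.
\end{proof}

\begin{definition}[Flat function]
A holomorphic function $g$ on a ball with center $\xi_*$ and radius $r$ is \emph{flat} if $|g(\xi)-g(\xi_*)|\leq|g(\xi_*)|/2$ on that ball.
\end{definition}

The zero function is flat.
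By Cauchy's estimate, the derivative of a flat function at $\xi_*$ in a unit direction has modulus at most $|g(\xi_*)|/r$.

\begin{lemma}\label{lem:flat}
Let $f_1(\xi,\lambda)$ and $f_2(\xi,\lambda)$ be nonzero polynomials in $(\xi,\lambda)\in\C^M\times\C$ of total degree at most $D$, where $D\geq2$.
Every ball of radius $r$ in $\C^M$ contains a ball of radius $r/D^\gamma$ on which the following statements hold.
\begin{itemize}
\item[\rm(a)] The leading coefficients of $f_1$ and $f_2$, as polynomials in $\lambda$, are zero-free and flat.
\item[\rm(b)] The roots of $f_1(\xi,\cdot)$ and of $f_2(\xi,\cdot)$, listed with multiplicity, are holomorphic functions of $\xi$.
\item[\rm(c)] Each root of $f_1f_2$, and each difference of two such roots, is flat.
\end{itemize}
\end{lemma}

\begin{proof}
Let $F$ be the product of the distinct irreducible factors of $\lambda f_1f_2$, and put $q=2(2D+1)^2$.
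The resultant $H(\xi)$ of $F$ and $\partial F/\partial\lambda$ with respect to $\lambda$ is a nonzero polynomial of degree at most $q$.
Where $H\neq0$, the leading coefficients of $F$, $f_1$ and $f_2$ are nonzero and the roots of $F$ are simple.

Let $\xi_*$ maximize $|H|$ on the concentric closed ball of radius $r/2$.
Bernstein's inequality, on complex lines through the center, gives $|H|\leq3|H(\xi_*)|$ within distance $r/(2q)$ of $\xi_*$.
By the Schwarz lemma, $H$ has no zero in the open ball of radius $r/(8q)$ about $\xi_*$.
On this ball the roots of $F$, one of which is $0$, are holomorphic and pairwise distinct.
This gives (b).

Restrict to a line $\xi=\xi_*+sy$ with $\|y\|=1$, and let $g(s)$ be the difference of two distinct roots of $F$.
It is zero-free.
It satisfies $G(s,g(s))=0$, where $G(s,\mu)$ is the resultant of $F(\xi,\lambda)$ and $F(\xi,\lambda+\mu)$, a nonzero polynomial of degree at most $q$ in $s$.
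If $g$ is not constant, this relation survives the removal from $G$ of all factors of the form $\mu-\mu_0$.
Hence $g$ takes no value more than $q$ times.
The leading coefficients have degree at most $q$.
So Lemma \ref{lem:valent} gives (a) and (c) on the ball of radius $r/(400q^2)$ about $\xi_*$.
\end{proof}

The last lemma says that a linear condition pins down the location of a cluster of roots.

\begin{lemma}\label{lem:grace}
Let $\phi$ be a linear functional on the polynomials of degree at most $k$, with $k\geq1$ and $|\phi(1)|\geq1/2$.
There is a set $Z_\phi$ of at most $k$ points with the following property.
If $q$ is monic of degree $k$, all its roots lie within distance $R$ of $z$, and $|\phi(q)|\leq R^k/2$, then $z$ lies within distance $2R$ of $Z_\phi$.
\end{lemma}

\begin{proof}
Let $Z_\phi$ be the zero set of $\Phi(\zeta)=\phi((\lambda-\zeta)^k)$, a polynomial of degree $k$ with leading coefficient $\pm\phi(1)$.
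By the Grace--Walsh--Szeg\H{o} theorem, $\phi(q)=\Phi(\zeta)$ for some $\zeta$ with $|\zeta-z|\leq R$.
The bound $|\Phi(\zeta)|\leq R^k/2$ puts $\zeta$ within distance $R$ of $Z_\phi$.
\end{proof}

\section{Families of approximate null vectors}\label{sec:null}

In this section and the next, $\ell\geq2$, $N=m\ell$, $\|A\|\leq1$, and $K$ and $\delta$ are as in \eqref{eq:K}.
Taking $z=0$ in \eqref{eq:K} shows that $\delta\leq1$.

A single matrix $K(X)$ can be singular for trivial reasons.
Theorem \ref{thm:null} shows that approximate null vectors cannot persist under all small perturbations of $X$ of rank two, unless $\delta$ is small.
The proof builds from these vectors a scalar rational function $h$ with at most $\ell-1$ poles, and locates a point where $h$ is much larger than $1/\delta$.
Two perturbations of rank one then show that $h$ is of order $1/\delta$ at that point.

\begin{theorem}\label{thm:null}
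There is an absolute constant $\gamma_1$ with the following property.
Let $\|X_0\|\leq1$, $\Omega\geq\ell$ and $t>0$.
Let $w(X)\in\C^{1\times N}$ and $c(X)\in\C^N$ be polynomial in the entries of $X\in\C^{N\times m}$, and assume that
\begin{itemize}
\item[\rm(i)] $\|w(X_0)\|\geq1$ and $\|c(X_0)\|\geq1$;
\item[\rm(ii)] whenever $X-X_0$ has rank at most two and norm at most $1/\Omega$,
\[
\|w(X)\|,\ \|c(X)\|\leq\Omega\qquad\text{and}\qquad\|w(X)K(X)\|,\ \|K(X)c(X)\|\leq\Omega t;
\]
\item[\rm(iii)] for each $u\in\C^N$, the entries of $w(X_0+uv^T)$ and $c(X_0+uv^T)$ have total degree at most $\ell$ in $v\in\C^m$.
\end{itemize}
Then $t>(\delta/\Omega^{\gamma_1})^{\ell-1}$.
\end{theorem}

\begin{proof}
We may assume $\delta>0$.
Write $x\lesssim y$ if $x\leq\Omega^\gamma y$ for an absolute constant $\gamma$.
Since $\Omega\geq\ell\geq2$, this notation absorbs absolute constants and fixed powers of $\ell$.
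Put
\[
k=\ell-1,\qquad\rho=\delta/\Omega^{\gamma_0},
\]
where $\gamma_0$ is a sufficiently large absolute constant.
\emph{None of the constants hidden in $\lesssim$ depends on $\gamma_0$.}
We assume that
\begin{equation}\label{eq:assume}
t\leq(\rho/12)^k
\end{equation}
and derive a contradiction.
This proves the theorem with $\gamma_1=\gamma_0+4$.

\medskip\noindent\emph{Step 1: basic relations.}
Let $u=w(X_0)^*/\|w(X_0)\|$.
For $\|v\|\leq1/(2\Omega)$ write $X_v=X_0+uv^T$, $w_v=w(X_v)$ and $c_v=c(X_v)$.
By (ii) and Cauchy's estimate, $w_v$ and $c_v$ are Lipschitz in $v$ with constant $\lesssim1$.

Let $\|x\|\leq1$, $\|e\|\leq2$ and $|s|\leq1/(4\Omega)$.
Then (ii) applies to $Y=X_v+sxe^T$, and \eqref{eq:rankone} gives
\[
s\,w_v\,(e^Tc(Y))(A)\,x=w_vK(Y)c(Y)-w_vK(X_v)c(Y).
\]
The right side has modulus at most $2\Omega^2t$.
The same holds with the roles of $X_v$ and $Y$ interchanged.
We divide by $s$ on the circle $|s|=1/(4\Omega)$ and apply the maximum principle.
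For all $|s|\leq1/(4\Omega)$, including $s=0$, this gives
\begin{align}
|w_v\,(e^Tc(Y))(A)\,x|&\lesssim t,\label{eq:right}\\
|w(Y)\,(e^Tc_v)(A)\,x|&\lesssim t.\label{eq:left}
\end{align}

For a polynomial $q=\sum_{j\leq k}q_j\lambda^j$ put $q[\zeta,A]=\sum_jq_j\sum_{i<j}\zeta^{j-1-i}A^i$, so that $q[\zeta,A](\zeta I-A)=q(\zeta)I-q(A)$.
Suppose that (ii) applies to $X$, and that $\|q\|\lesssim1$, $|\zeta|\leq3$ and $\|b\|\leq1$.
Then $|w(X)q[\zeta,A]Xb|\lesssim3^kt$.
Consequently, an equation $(\zeta I-A)a=Xb+\theta u$ with $\theta\in\C$ implies
\begin{equation}\label{eq:identity}
\big|q(\zeta)\,w(X)a-\theta\,w(X)q[\zeta,A]u\big|\lesssim|w(X)q(A)a|+3^kt .
\end{equation}

\medskip\noindent\emph{Step 2: a ball of parameters.}
For $\xi=(e,v)\in\C^{2m}$ define the scalar polynomials
\[
p_\xi(\lambda)=e^Tc_v(\lambda),\qquad\nu_\xi(\lambda)=w_v\,p_\xi[\lambda,A]\,u .
\]
By (iii), they have total degree at most $3\ell$ in $(\xi,\lambda)$.
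By (i), there is a unit vector $e_0$ with $\|e_0^Tc(X_0)\|\geq\ell^{-1/2}$.
Hence, on a ball of radius $\gtrsim1$ about $(e_0,0)$,
\[
\|e\|\leq2,\qquad\|v\|\leq1/(2\Omega),\qquad|w_vu|\geq1/2,\qquad1\lesssim\|p_\xi\|\lesssim1 .
\]
On this ball $p_\xi$ is not constant in $\lambda$, since otherwise \eqref{eq:right} with $s=0$ and $x=u$ would give $1\lesssim t\leq\Omega^{-\gamma_0}$.
Comparing leading coefficients, we find
\begin{equation}\label{eq:infinity}
\nu_\xi(\lambda)/p_\xi(\lambda)=(w_vu)\lambda^{-1}+O(\lambda^{-2})\qquad(\lambda\to\infty).
\end{equation}
In particular, $\nu_\xi\neq0$.
Apply Lemma \ref{lem:flat} to $p_\xi$ and $\nu_\xi$.
It gives a smaller ball $\cB$, with center $\xi_*=(e_*,v_*)$ and radius $r$, where $1\lesssim r\leq1$.
From now on $p$, $\nu$ and $w$ without arguments or subscripts refer to $\xi_*$, and $h=\nu/p$.

On $\cB$ write $p_\xi=\alpha(\xi)\prod_j(\lambda-z_j(\xi))$.
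Let $D$ be the diameter of the set of roots of $p$, and put
\[
R=\begin{cases}1&\text{if }\deg p<k,\\ \min\{1,\max\{\rho,D\}\}&\text{if }\deg p=k.\end{cases}
\]
Thus $\rho\leq R\leq1$.
We claim that
\begin{equation}\label{eq:jensen}
|\alpha(\xi)|\prod_j\max\{\rho,|\zeta-z_j(\xi)|\}\gtrsim4^{-k}\rho^{k-1}R\qquad(\xi\in\cB,\ |\zeta|\leq2).
\end{equation}
Indeed, let $x_j$ be the $j$th maximum.
Then $x_j/(1+|z_j(\xi)|)\geq x_j/(3+x_j)\geq\min\{1,x_j\}/4$, while $|\alpha(\xi)|\prod_j(1+|z_j(\xi)|)\geq\|p_\xi\|\gtrsim1$.
Each $x_j$ is at least $\rho$, which settles the case $\deg p<k$.
If $\deg p=k$, then by flatness the roots of $p_\xi$ have diameter at least $D/2$, so some $x_j$ is at least $R/4$.
This proves \eqref{eq:jensen}.

\medskip\noindent\emph{Step 3: a point where $h$ is large.}
Surround each root $\zeta$ of $p\nu$ by the open disc of radius $\rho(1+|\zeta|)$.
There are fewer than $2k$ discs.
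Let $U$ consist of those connected components of their union that contain a root of $p$.
By \eqref{eq:infinity}, $\frac1{2\pi\mathrm{i}}\int_{\partial U}h=wu$, and $|wu|\geq1/2$.
On the circle about $\zeta$ we have $1+|z|\geq(1+|\zeta|)/2$.
So some $z\in\partial U$ satisfies
\[
(1+|z|)\,|h(z)|\geq1/(8k\rho).
\]
We fix this $z$.
It lies in none of the open discs, so $|p(z)|\geq\rho^k\|p\|\gtrsim t$.
If $|z|\geq2$, then
\[
h(z)=w(zI-A)^{-1}u-\frac{w\,p(A)(zI-A)^{-1}u}{p(z)},
\]
and \eqref{eq:right} with $s=0$ gives $(1+|z|)|h(z)|\lesssim1$.
This is impossible for large $\gamma_0$, so $|z|<2$.

A chain of fewer than $2k$ overlapping discs joins $z$ to a root of $p$, which we label $z_1$.
The radii of consecutive discs have ratio at most $(1+\rho)/(1-\rho)$.
Since $k\rho$ is small, all radii in the chain are at most $4\rho$.
Together with \eqref{eq:jensen}, we have shown that
\begin{equation}\label{eq:z}
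|h(z)|\gtrsim1/\rho,\qquad|p(z)|\gtrsim4^{-k}\rho^{k-1}R,\qquad|z-z_1|\lesssim\rho,\qquad|z_1|\leq3 .
\end{equation}

\medskip\noindent\emph{Step 4: the speed of the roots.}
Let $y\in\C^m$ be any unit vector, and let $\partial$ denote the derivative at $\xi_*$ in the direction $(0,y)$.
We claim that $|\partial z_1|\lesssim R$.
If $R=1$, this follows from the flatness of $z_1$.

Suppose that $R<1$.
Then, for $\xi\in\cB$, the polynomial $p_\xi$ has degree $k$ and all its roots lie within distance $2R$ of $z_1(\xi)$.
The roots of $p$ have modulus at most $4$, so flatness gives $|\alpha(\xi)|\gtrsim5^{-k}$.
Let $v$ be the second component of a point of $\cB$, and let $\phi_v(q)=w_vq(A)u$.
Say that $\xi\in\cB$ is \emph{attached to $v$} if $\xi=(e,v+se)$ for some $e$ and some $|s|\leq1/(4\Omega)$.
For such $\xi$, \eqref{eq:right} with $x=u$ gives
\[
|\phi_v(p_\xi/\alpha(\xi))|\lesssim5^kt\leq R^k .
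\]
So Lemma \ref{lem:grace} applies with a radius $R'\lesssim R$.
It places $z_1(\xi)$ in a union of at most $k$ discs of radius $2R'$ that depend only on $v$.
Therefore $z_1$ changes by at most $4kR'$ along any path of points attached to the same $v$.

Let $r_1=\min\{r/8,1/(4\Omega)\}$ and $|s|\leq r_1$, and put $e_1=e_*+r_1y$ and $v_1=v_*+se_1$.
The polygonal path
\[
(e_*,v_*)\to(e_1,v_*)\to(e_1,v_1)\to(e_*,v_1)\to(e_*,v_1-se_*)=(e_*,v_*+sr_1y)
\]
lies in $\cB$.
Its first two segments are attached to $v_*$, and its last two to $v_1$.
Hence $|z_1(e_*,v_*+sr_1y)-z_1(\xi_*)|\leq8kR'$.
Cauchy's estimate gives $|\partial z_1|\leq8kR'/r_1^2\lesssim R$, as claimed.

Now let $\zeta$ be any root of $p\nu$.
Flatness of $\zeta-z_1$ and \eqref{eq:z} give $|\partial\zeta|\lesssim R+|\zeta-z_1|\lesssim R+|z-\zeta|$.
Since $|z-\zeta|\geq\rho$ and the leading coefficients are flat, logarithmic differentiation yields
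\begin{equation}\label{eq:speed}
\left|\frac{\partial p(z)}{p(z)}\right|\lesssim\frac R\rho,\qquad\left|\frac{\partial\nu(z)}{\nu(z)}\right|\lesssim\frac R\rho .
\end{equation}

\medskip\noindent\emph{Step 5: use of $\delta$.}
Since $s_{m+1}(zI-A)\geq\delta$, there is a subspace $\mathcal V$ of dimension $N-m$ on which $\|(zI-A)a\|\geq\delta\|a\|$.
The system
\[
(zI-A)a=X_{v_*}b+\theta u,\qquad(a,b,\theta)\in\mathcal V\times\C^m\times\C,
\]
has $N$ equations and $N+1$ unknowns.
Take a nonzero solution.
Then $(b,\theta)\neq0$, and we normalize so that $\max\{\|b\|,|\theta|\}=1$.
It follows that $\|a\|\leq3/\delta$.
Put
\[
\varepsilon=\frac{\rho}{R\delta}\leq\frac1\delta .
\]
By \eqref{eq:assume}, the quotient of $3^kt/\delta$ by $4^{-k}\rho^{k-1}R$ is at most $\varepsilon$.
Apply \eqref{eq:identity} with $q=p$ and $\zeta=z$, bound $|wp(A)a|\lesssim t/\delta$ by \eqref{eq:right}, and divide by $p(z)$.
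The result is
\begin{equation}\label{eq:theta}
|wa-\theta h(z)|\lesssim\varepsilon .
\end{equation}
With \eqref{eq:z} this gives $|\theta|\lesssim\rho/\delta=\Omega^{-\gamma_0}$.
So $|\theta|\leq r/4$ and $\|b\|=1$.
From now on $y=\bar b$, so that $y^Tb=1$ and
\begin{equation}\label{eq:line}
(zI-A)a=X_{v_*+sy}\,b+(\theta-s)u\qquad(|s|<r).
\end{equation}

\medskip\noindent\emph{Step 6: both terms in \eqref{eq:theta} are small.}
Let $v=v_*+\theta y$.
Choose the sign in $e=e_*\pm(r/4)y$ so that $|e^Tb|\geq r/4$.
Then $\xi=(e,v)\in\cB$.
For $|\sigma|\leq\rho$ define
\[
Y_\sigma=X_v+\frac{\sigma}{e^Tb}\,ae^T .
\]
Equation \eqref{eq:line} with $s=\theta$ shows that $((z+\sigma)I-A)a=Y_\sigma b$.
Moreover, $Y_\sigma=X_v+sxe^T$ with $x=\delta a/3$ and $|s|\leq12\rho/(r\delta)\leq1/(4\Omega)$.
So \eqref{eq:left} gives $|w(Y_\sigma)p_\xi(A)a|\lesssim t/\delta$, and \eqref{eq:identity} gives
\[
|p_\xi(z+\sigma)|\;|w(Y_\sigma)a|\lesssim3^kt/\delta\qquad(|\sigma|\leq\rho).
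\]
Here the polynomial $p_\xi$ does not depend on $\sigma$.
Take geometric means over the circle $|\sigma|=\rho$.
By Jensen's formula, the mean of the first factor is the left side of \eqref{eq:jensen} with $\zeta=z$.
By subharmonicity, the mean of the second factor is at least $|w_va|$.
Hence $|w_va|\lesssim\varepsilon$.

The Lipschitz bound of Step 1 now gives $|wa|\lesssim\varepsilon+|\theta|/\delta$.
By \eqref{eq:z}, $|\theta|/\delta\lesssim\Omega^{-\gamma_0}|\theta h(z)|$.
For large $\gamma_0$ this term can be absorbed in \eqref{eq:theta}, and we obtain
\begin{equation}\label{eq:small}
|\theta h(z)|\lesssim\varepsilon,\qquad|wa|\lesssim\varepsilon .
\end{equation}

\medskip\noindent\emph{Step 7: the contradiction.}
Let $\xi(s)=(e_*,v_*+sy)$.
By \eqref{eq:line}, \eqref{eq:identity} and \eqref{eq:right},
\[
\big|p_{\xi(s)}(z)\,w_{v_*+sy}\,a-(\theta-s)\,\nu_{\xi(s)}(z)\big|\lesssim3^kt/\delta\qquad(|s|<r).
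\]
Apply Cauchy's estimate to the derivative at $s=0$, and divide by $p(z)$:
\[
\left|\frac{\partial p(z)}{p(z)}\,wa+(\partial w)a+h(z)-\frac{\partial\nu(z)}{\nu(z)}\,\theta h(z)\right|\lesssim\varepsilon .
\]
By \eqref{eq:speed} and \eqref{eq:small}, the first and last terms have modulus $\lesssim\varepsilon R/\rho=1/\delta$.
Also $|(\partial w)a|\lesssim1/\delta$.
Thus $|h(z)|\lesssim1/\delta$.
Comparing with \eqref{eq:z}, we get $\Omega^{\gamma_0}=\delta/\rho\lesssim1$, which is false for large $\gamma_0$.
\end{proof}

\section{The conditioning of block Krylov matrices}\label{sec:krylov}

We now choose a starting block at which any approximate null vector would have to persist.
For $t>0$ define the regularized volume
\[
V_t(X)=\prod_{j=1}^N\big(s_j(K(X))+t\big).
\]
If $\|W\|\leq1$, then $s_j(K(X)+tW)\leq s_j(K(X))+t$ for all $j$.
Therefore
\begin{equation}\label{eq:weyl}
|\det(K(X)+tW)|\leq V_t(X),\qquad t\,\|\adj(K(X)+tW)\|\leq V_t(X).
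\end{equation}
The first inequality is an equality when $W$ is a unitary polar factor of $K(X)$.

\begin{lemma}\label{lem:volume}
Let $\delta>0$ and $t>0$.
Let $\mathbb F=\mathbb R$ if $A$ is real, and $\mathbb F=\C$ otherwise.
Let $X_0$ maximize $F(X)=|\det K(X)|\,V_t(X)$ over all $X\in\mathbb F^{N\times m}$ with $\|X\|\leq1$.
Then $K(X_0)$ is nonsingular, and there is an absolute constant $\gamma_2\geq1$ such that every complex $E$ of rank at most two satisfies
\begin{itemize}
\item[\rm(a)] $|\tr(K(X_0)^{-1}K(E))|\leq\gamma_2\ell^3\|E\|$;
\item[\rm(b)] $V_t(X_0+E)\leq\gamma_2V_t(X_0)$, provided that $\|E\|\leq1/(\gamma_2\ell^3)$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq:exist}, $F(X_0)>0$.
Put $f_W(X)=\det K(X)\det(K(X)+tW)$, so that $F=\max_{\|W\|\leq1}|f_W|$.

First let $E\in\mathbb F^{N\times m}$ have rank at most four.
At most four singular values of $X=X_0+E$ exceed $1$, and none exceeds $1+\|E\|$.
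So $X=X'G$ over $\mathbb F$, with $\|X'\|\leq1$, $\|G^{-1}\|\leq1$ and $|\det G|\leq(1+\|E\|)^4$.
Since
\[
K(X)+tW=\big(K(X')+tW(I_\ell\otimes G^{-1})\big)(I_\ell\otimes G)
\]
for every $W$, including $W=0$, we have $F(X)\leq|\det G|^{2\ell}F(X')$.
Thus
\begin{equation}\label{eq:growth}
F(X_0+E)\leq(1+\|E\|)^{8\ell}F(X_0).
\end{equation}

Next we show that
\begin{equation}\label{eq:complex}
F(X_0+E)\leq\exp(24)F(X_0)\qquad\text{for complex $E$ of rank at most two with }\|E\|\leq\ell^{-2}.
\end{equation}
If $\mathbb F=\C$, this follows from \eqref{eq:growth}.
If $\mathbb F=\mathbb R$, write $E=E_1+\mathrm{i}E_2$ with $E_1$ and $E_2$ real.
Their columns lie in a common space of dimension at most four.
Since $K(E_2)$ has rank at most $4\ell$, the polynomial $s\mapsto f_W(X_0+E_1+sE_2)$ has degree at most $8\ell$.
By \eqref{eq:growth}, it is bounded by $\exp(16)F(X_0)$ on $[-\ell,\ell]$.
Bernstein's inequality at $s=\mathrm{i}$ gives \eqref{eq:complex}.

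Let $W_0$ be the unitary polar factor of $K(X_0)$, so that $|f_{W_0}(X_0)|=F(X_0)$.
Let $E$ have rank at most two and norm one.
By \eqref{eq:complex} and the Schwarz lemma, $f_{W_0}(X_0+sE)\neq0$ for $|s|<r_0:=\ell^{-2}/(1+\exp(24))$.
So $g(s)=\det K(X_0+sE)$, which has degree at most $2\ell$, is zero-free there.
Lemma \ref{lem:valent} gives $|g'(0)/g(0)|\leq20\ell/r_0$, which is (a).
It also gives $|g(s)|\geq|g(0)|/2$ for $|s|\leq r_0/(100\ell)$.
Dividing \eqref{eq:complex} by this inequality proves (b).
\end{proof}

Combining Lemma \ref{lem:volume} with Theorem \ref{thm:null} gives the dimension-free estimate.

\begin{theorem}\label{thm:krylov}
Let $\ell\geq2$ and $N=m\ell$.
Let $A\in\C^{N\times N}$ satisfy $\|A\|\leq1$, and let $\delta$ be as in \eqref{eq:K}.
\begin{itemize}
\item[\rm(a)] If $\delta>0$, there is $X\in\C^{N\times m}$ with $\|X\|\leq1$, real if $A$ is real, such that
\[
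s_1(K(X))\geq(\delta/\ell^\gamma)^{\ell-1}
\]
and the coefficients of $\cL_X(\lambda)$ satisfy $\|\cL_{\ell-j}\|\leq\ell^{\gamma j}$ for $0\leq j\leq\ell$.
\item[\rm(b)] Every $X$ with $\|X\|\leq1$ satisfies $s_1(K(X))\leq\ell^{3/2}\delta$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Put $\Omega=4\gamma_2\ell^3$ and $t=(\delta/\Omega^{\gamma_1})^{\ell-1}$, and take $X_0$ from Lemma \ref{lem:volume}.
The bound on the coefficients follows from Lemmas \ref{lem:newton} and \ref{lem:volume}(a).
It remains to show that $s_1(K(X_0))>t$.

Suppose not.
Let $W_0$ be the unitary polar factor of $K(X_0)$, and set
\[
\Theta(X)=\frac{2t}{V_t(X_0)}\adj(K(X)+tW_0).
\]
Then $\|\Theta(X_0)\|=2t/(s_1(K(X_0))+t)\geq1$.
Choose unit vectors $f$ and $g$ with $|f^*\Theta(X_0)g|\geq1$, and put $w=f^*\Theta$ and $c=\Theta g$.
Hypothesis (i) of Theorem \ref{thm:null} holds.

For $X$ as in hypothesis (ii), \eqref{eq:weyl} and Lemma \ref{lem:volume}(b) give $\|\Theta(X)\|\leq2\gamma_2$.
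They also show that the product of $\Theta(X)$ and $K(X)+tW_0$, in either order, is a scalar matrix of norm at most $2\gamma_2t$.
So $K(X)\Theta(X)$ and $\Theta(X)K(X)$ have norm at most $4\gamma_2t$, and (ii) holds.

Finally, $K(uv^T)$ is linear in $v$ and has rank at most $\ell$.
So every minor of $K(X_0+uv^T)+tW_0$ has total degree at most $\ell$ in $v$, and (iii) holds.
Theorem \ref{thm:null} now contradicts the choice of $t$.

(b) For some $z$ there is an $(m+1)$-dimensional space of rows $y$ with $\|y(zI-A)\|\leq\delta\|y\|$.
It contains a unit row with $yX=0$.
Replacing $z$ by $yAy^*$ does not increase the residual, so we may assume $|z|\leq1$.
Then $\|yA^jX\|=\|y(A^j-z^jI)X\|\leq j\delta$, and hence $\|yK(X)\|\leq\ell^{3/2}\delta$.
\end{proof}

For $\ell=2$ the two bounds match.
This yields a statement on off-diagonal blocks that needs no normalization.

\begin{corollary}
There is an absolute constant $\gamma$ such that every $A\in\C^{2m\times2m}$ satisfies
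\[
\delta(A)/\gamma\leq\max_{U\text{ unitary}}s_1\big((U^*AU)_{21}\big)\leq\delta(A),
\]
where $(\cdot)_{21}$ denotes the lower left $m\times m$ block.
\end{corollary}

\begin{proof}
The block is a submatrix of $U^*AU-zI$ for every $z$, which gives the upper bound.
For the lower bound we may assume, by homogeneity, that $\|A\|=1$ and $\delta>0$.
Take $X$ from Theorem \ref{thm:krylov}(a), and let the first $m$ columns of $U$ span its range.
For every $g\in\C^m$, the distance from $AXg$ to this range is at least $s_1(K(X))\|g\|\geq s_1(K(X))\|Xg\|$.
\end{proof}

\section{The conditioning of strong $\ell$-ifications}\label{sec:main}

This section contains the two main theorems.
The first concerns the transformation between a monic polynomial and its $\ell$-ifications.

\begin{theorem}\label{thm:main1}
Let $P(\lambda)$ as in \eqref{eq:P} be monic, and put $\beta=\max\{1,\|C_P\|\}$.
Let $\ell\geq2$ divide $nd$, let $m=nd/\ell$, and assume that $\Delta=\Delta_m(P)>0$.
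Then
\[
\frac1{2\ell\Delta}\leq\cond_\ell(P)\leq\left(\frac{d\beta^3\ell^\gamma}{\Delta}\right)^{\ell-1},
\]
where $\gamma$ is an absolute constant.
The upper bound holds for a pair $S$, $\cL(\lambda)$ with $\|\cL_{\ell-j}\|\leq(\beta\ell^\gamma)^j$ for $0\leq j\leq\ell$.
This pair is real if $P(\lambda)$ is real.
\end{theorem}

\begin{proof}
Let $A=C_P/\beta$.
Lemma \ref{lem:sing} gives $\delta(A)\geq\Delta/(6d\beta^2)$, by part (a) if $m<n$ and by part (b) if $m\geq n$.
Take $X$ from Theorem \ref{thm:krylov}(a), and set
\[
S=K(X)\diag(I,\beta I,\dots,\beta^{\ell-1}I),\qquad\cL(\lambda)=\beta^\ell\cL_X(\lambda/\beta).
\]
Then $S^{-1}C_PS=C_\cL$, $\|S\|\leq\sqrt\ell\,\beta^{\ell-1}$ and $\|S^{-1}\|\leq1/s_1(K(X))$.
This gives the upper bound and the bound on the coefficients.

The lower bound is trivial if $m\geq n$.
Let $m<n$, and suppose that $S^{-1}C_PS=C_\cL$.
For $z\in\C$ and $\omega=\max\{1,|z|\}$ we have $\|\Lambda_d(z)\|\leq2\omega\|\Lambda_{d-1}(z)\|$.
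Lemma \ref{lem:sing}(b) for $\cL(\lambda)$ and Lemma \ref{lem:sing}(a) for $P(\lambda)$ give
\[
\frac\omega\ell\leq s_{m+1}(zI-C_\cL)\leq\|S\|\|S^{-1}\|\,s_{m+1}(zI-C_P)\leq2\omega\|S\|\|S^{-1}\|\,\eta_{m+1}(P,z).
\]
Now take the infimum over $z$.
\end{proof}

The coefficients of $\cL(\lambda)$ in Theorem \ref{thm:main1} stay bounded as $\Delta\to0$.
For this reason no further power of $\Delta$ is lost when we pass to relative condition numbers in the second theorem.

\begin{theorem}\label{thm:main2}
For all $d\geq1$, $\ell\geq2$ and $\tau>0$ there is a constant $\Gamma=\Gamma(d,\ell,\tau)$ with the following property.
Let $P(\lambda)$ be as in \eqref{eq:P}, with $\max_i\|A_i\|=1$ and $\reg(P)\geq\tau$.
Assume that $m=nd/\ell$ is an integer and that $\Delta=\Delta_m(P)>0$, and put $\kappa=\Gamma\Delta^{-(\ell-1)}$.
Then $P(\lambda)$ has a strong $\ell$-ification $\cL(\lambda)$, with $\max_i\|\cL_i\|=1$, for which the following statements hold.
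\begin{itemize}
\item[\rm(a)] For every $z\in\C$, $\ \kappa^{-1}\eta_1(P,z)\leq\eta_1(\cL,z)\leq\kappa\,\eta_1(P,z)$.
\item[\rm(b)] For every simple, finite, nonzero eigenvalue $\lambda_0$,
\[
\kappa^{-1}\leq\frac{\ncond_\cL(\lambda_0)}{\ncond_P(\lambda_0)}\leq\kappa,\qquad\text{and so}\qquad\frac{\ccond_\cL(\lambda_0)}{\ncond_P(\lambda_0)}\leq\kappa .
\]
\item[\rm(c)] Let $\epsilon\leq1/\kappa$.
If each coefficient of $\cL(\lambda)$ is perturbed by at most $\epsilon$ in norm, the result is a strong $\ell$-ification of a regular polynomial of grade $d$ whose coefficients are within $\kappa\epsilon$ of those of $P(\lambda)$.
\end{itemize}
\end{theorem}

\begin{proof}
In this proof, ``bounded'' and $O(\cdot)$ refer to constants that depend only on $d$, $\ell$ and $\tau$.
Note that $\Delta\leq1$.

We first reduce (a) and (c) to the monic case.
For a unitary $2\times2$ matrix $(u_{ij})$ and a polynomial $Q$ of grade $g$, define the M\"obius transform
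\[
\mathcal M(Q)(\mu)=(u_{21}\mu+u_{22})^g\,Q(z),\qquad z=\frac{u_{11}\mu+u_{12}}{u_{21}\mu+u_{22}}.
\]
It preserves partial multiplicities at corresponding points of $\C\cup\{\infty\}$ \cite{MMMM}; see \cite{ABD} for its effect on conditioning.
For $g\in\{d,\ell\}$, the linear map $\mathcal M$ and its inverse are bounded.
Moreover, $|u_{21}\mu+u_{22}|^2(1+|z|^2)=1+|\mu|^2$.
Hence $\eta_j(\mathcal M(Q),\mu)$ and $\eta_j(Q,z)$ agree up to bounded factors.

Choose $(u_{ij})$ so that $\eta_1(P,u_{11}/u_{21})\geq\tau/2$.
The leading coefficient of $\mathcal M(P)$ is $G=u_{21}^dP(u_{11}/u_{21})$, and both $G$ and $G^{-1}$ are bounded.
So $\widehat P=G^{-1}\mathcal M(P)$ is monic with bounded coefficients, and $\Delta_m(\widehat P)$ agrees with $\Delta$ up to bounded factors.
Theorem \ref{thm:main1} gives a monic $\widehat\cL$ with bounded coefficients and a matrix $S$ such that
\[
S^{-1}C_{\widehat P}S=C_{\widehat\cL},\qquad\kappa_0:=\|S\|\|S^{-1}\|=O(\Delta^{-(\ell-1)}).
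\]
Let $\cL$ be $\mathcal M^{-1}(\widehat\cL)$, multiplied by a scalar so that $\max_i\|\cL_i\|=1$.
This scalar and its inverse are bounded.
Then $\cL$ is a strong $\ell$-ification of $P$, and it suffices to prove (a) and (c) for $\widehat P$ and $\widehat\cL$.
In (a), the point that corresponds to $\mu=\infty$ is covered by continuity.

For $Q=\widehat P$ and $Q=\widehat\cL$, Lemma \ref{lem:sing}(a) shows that $\eta_1(Q,\mu)$ agrees with $s_1(\mu I-C_Q)/\max\{1,|\mu|\}$ up to bounded factors.
The similarity changes $s_1$ by a factor of at most $\kappa_0$.
This proves (a).

For (c), perturb the coefficients of $\widehat\cL$ by $O(\epsilon)$.
If $\Gamma$ is large, then $\kappa_0\epsilon$ is as small as we need.
Multiplication by the inverse of the new leading coefficient gives a monic polynomial $\widetilde\cL=\widehat\cL+O(\epsilon)$.
So $\widetilde C=SC_{\widetilde\cL}S^{-1}$ equals $C_{\widehat P}+O(\kappa_0\epsilon)$.
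Let $J$ consist of the first $n$ columns of the identity, and put $T=[J\ \widetilde CJ\ \cdots\ \widetilde C^{d-1}J]$.
Then $T=I+O(\kappa_0\epsilon)$.
Hence $T^{-1}\widetilde CT$ is the companion matrix of a monic polynomial $\widehat P+O(\kappa_0\epsilon)$ with the same elementary divisors as $\widetilde\cL$.
This proves (c).

Finally, at a simple eigenvalue with right and left eigenvectors $x$ and $y$,
\[
\lim_{z\to\lambda_0}\frac{s_1(P(z))}{|z-\lambda_0|}=\frac{|y^*P'(\lambda_0)x|}{\|x\|\|y\|},
\]
and likewise for $\cL$.
Both polynomials are normalized, so (b) follows from (a) after enlarging $\Gamma$.
\end{proof}

\section{Examples}\label{sec:examples}

In all three examples $d=1$, $n=N=m\ell$ and $P(\lambda)=\lambda I-A$, with $A$ diagonal and $\|A\|\leq1$.
Thus $\beta=1$ and $\reg(P)\geq1$.

\subsection{Example 1: the exponent $\ell-1$ is attained}

Let $0<\epsilon\leq1/2$ and $A=\diag(a_1,\dots,a_N)$ with $a_i=1-i\epsilon/N$.
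Then $\delta(A)=\epsilon/(2\ell)$, and treating $|z|\leq2$ and $|z|>2$ separately gives $\epsilon/(5\ell)\leq\Delta\leq\epsilon/(2\ell)$.
Every eigenvalue satisfies $\ncond_P(a_i)\leq5$.

For any $X$, expanding $(A-I)^{\ell-1}X$ in the block columns of $K(X)$ gives $s_1(K(X))\leq\epsilon^{\ell-1}\|X\|$.
Hence $\cond_\ell(P)\geq\epsilon^{-(\ell-1)}$.

Now let $\cL(\lambda)$ be any strong $\ell$-ification, monic or not.
Its leading coefficient is nonsingular, and $\cL(z)^{-1}=\sum_iR_i/(z-a_i)$ for some matrices $R_i$.
Integrating $(z-1)^{\ell-1}\cL(z)^{-1}$ over a large circle gives $\cL_\ell^{-1}=\sum_i(a_i-1)^{\ell-1}R_i$.
So $\|\cL_\ell\|\|R_i\|\geq\epsilon^{-(\ell-1)}/N$ for some $i$, and
\[
\ccond_\cL(a_i)\geq a_i^{\ell-1}\|\cL_\ell\|\|R_i\|\geq\frac1{N(10\ell\Delta)^{\ell-1}} .
\]
Letting $\epsilon\to0$ with $m$ and $\ell$ fixed shows that, for $d=1$, the exponent $\ell-1$ cannot be lowered in Theorem \ref{thm:main1} or in Theorem \ref{thm:main2}(b).

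\subsection{Example 2: the exponent $1$ is attained}

Let $A=\diag(0,\epsilon,a_3,\dots,a_\ell)\otimes I_m$, with fixed distinct numbers $a_j\in(0,1]$, and let $\epsilon\to0$.
Then $0<\Delta\leq\epsilon$.
For $X=[1\ \cdots\ 1]^T\otimes I_m$, the matrix $K(X)$ is the Kronecker product of a Vandermonde matrix and $I_m$.
That Vandermonde matrix has bounded entries and a determinant of order $\epsilon$.
So $\cond_\ell(P)=O(1/\Delta)$, and the lower bound in Theorem \ref{thm:main1} has the right order.

\subsection{Example 3: Gaussian blocks do not give dimension-free bounds}\label{sec:gauss}

Let $\ell=2$ and $A=\diag(I_m,-I_m)$, so that $\delta=1$.
If $X$ has square blocks $X_1$ and $X_2$, then $K(X)$ equals $\sqrt2\diag(X_1,X_2)$ times a unitary matrix.
The choice $X_1=X_2=I_m$ gives condition number $1$.
For Gaussian $X$, the condition number is at least that of $X_1$, which is typically of order $m$ \cite{Edelman}.

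\section{Conclusions}

When $\ell$ divides $nd$, an eigenvalue of large geometric multiplicity is the only algebraic obstruction to the existence of a strong $\ell$-ification of a regular matrix polynomial.
We have shown that, for fixed $d$ and $\ell$, and for scaled polynomials with $\reg(P)$ bounded below, staying away from this obstruction is enough to obtain a well-conditioned $\ell$-ification, whatever the size of the problem.
The loss is $O(\Delta^{-(\ell-1)})$, and for pencils this exponent is the best possible.

We have not determined the best exponent for $d>1$, nor whether the upper bound in Theorem \ref{thm:main2}(b) must depend on $\reg(P)$.
It would also be useful to have an efficient way of computing the starting block, and versions of the theorems that preserve Hermitian or palindromic structure.

\end{document}
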